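# Scoring versus Routing: A Square-Root Law for Simulation-Trained Detection of Replacement Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on simulated time series can score anomalies itself, or it can choose among specialist detectors. We determine how much simulator error each use tolerates. We consider token sequences with independent replacement anomalies. The anomaly mechanism is the same in simulation and reality, the two normal processes are arbitrary, and predictors are optimal for the simulated population. Let $n$ be the expected number of anomalies and $D$ the KL divergence between the real and simulated *unlabeled* series. For mismatch $D\le\gamma\sqrt n$ with $\gamma\in(0,1]$ and long series, the worst-case excess Brier risk of direct scoring, per anomaly, has exact order $\gamma\sqrt{\log(e/\gamma)}$. Routing among sliding-window specialists of fixed complexity matches the hindsight-best specialist in average precision whenever $D=o(n)$. Both thresholds, $\sqrt n$ and $n$, are sharp. When anomalies never take some token value, direct scoring can fail even for an i.i.d. real process and a universal simulator. In one such family its average precision is nearly the square of that obtained by a router trained on the same simulator.

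## 1 Introduction

Anomaly labels are scarce, so recent detectors for time series learn from simulation. The simulated labels can be used in two ways. A *direct detector*, such as TimeRCD (Lan et al., 2025), learns to predict the label of each time step. A *router*, such as TS-Router (Lan et al., 2026), learns to predict how well each member of a pool of simple detectors will perform, and deploys the most promising ones.

Lan et al. (2026) report that their router outperforms the direct detector whose encoder it reuses. Their regret bound assumes a bounded density ratio between real and simulated representations. It also assumes that expected competence, given the representation, is nearly the same in both domains. The second assumption is the transfer property one would like to derive, and the bound makes no comparison with direct detection. This leaves the question: **how wrong may a simulator be before each use of it fails?**

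We answer it when the simulator has the right anomaly mechanism but may have the wrong normal dynamics. Anomalies are independent replacements, $n$ is their expected number, and $D$ is the KL divergence between the two laws of the unlabeled series. All predictors are population optima. Our contributions are:

- **A square-root law for direct detection.** If $D+2\le\gamma\sqrt n$, the excess Brier risk per anomaly is $O(\gamma\sqrt{\log(e/\gamma)})$. The constant is absolute, and no stationarity or mixing is assumed. For long series this order is attained under every replacement mechanism.

- **A linear law for routing.** For sliding-window specialists of fixed complexity, including their fusions, the router's regret in average precision is of order $\sqrt{D/n}$ up to a logarithm. A mean-pooled histogram of windows is a sufficient representation.

- **A separation on the same simulator.** For each $\theta\in(0,1)$ there are a three-letter mechanism, an i.i.d. real process and universal simulators with $D=O(\sqrt n)$ such that routing attains average precision about $\theta$, while direct detection attains at most about $\theta^2$.

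## 2 Related Work

**Simulation-Trained Inference.** Training on simulated tasks approximates Bayesian inference under the simulator (Müller et al., 2022). Cannella et al. (2026) prove that such estimators adapt to unknown i.i.d. priors in the Poisson model, using posterior contraction for exchangeable simulators. Our laws need not be exchangeable.

**Mismatched Estimation.** Verdú (2010) and Atar and Weissman (2012) express KL divergence as an *integral* of excess estimation error over noise levels. This controls most levels, but not a prescribed one. At a fixed discrete channel, Yan et al. (2025) bound the excess loss with lookahead $\ell$ by $O(\sqrt{(\ell+1)D/L})$, where $L$ is the length. That bound does not vanish with $L$ in offline detection, where $\ell=L$. They leave open longer lookahead and the relation to the leave-one-out, or erasure, divergence (Verdú and Weissman, 2008). Theorem 1 gives a full-lookahead bound when the model is itself the output law of the noise mechanism. We know of no earlier sharp bound of this kind.

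**Universal Denoising.** Weissman et al. (2005) estimate the loss of window rules without clean data, and we use their device for routing. Anomaly injection (Goswami et al., 2022) is its practical analogue. Compression-based denoisers behave like posterior samples (Donoho, 2002; Song et al., 2025). Baron (2011) proposed averaging over the posterior of a universal prior instead. Theorem 2(b) shows that universality alone does not make this optimal for every channel.

**Proof Techniques.** Theorem 1 adds a cutoff to the Margulis–Russo derivative formula. Theorem 2(a) uses the standard random-coding arguments for decoding and soft covering (Han and Verdú, 1993). Codebook priors also appear in the mismatched analysis of Huleihel and Merhav (2013). The ordered list with power-law weights in Lemma 1 is inspired by Li and El Gamal (2018).

## 3 Problem Formulation

**Tasks with Replacement Anomalies.** Let $\mathcal A$ be a finite alphabet with at least two letters, for example quantized patches. A *mechanism* consists of a rate $\pi\in(0,1/3]$ and a law $r$ on $\mathcal A$. A normal series $N\in\mathcal A^L$ is drawn from an arbitrary law. Independently, draw $Y_t\sim\mathrm{Bernoulli}(\pi)$ and $R_t\sim r$, all mutually independent. The observation is
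$$X_t=\begin{cases}R_t,&Y_t=1,\\ N_t,&Y_t=0.\end{cases}$$
Write $M=\sum_tY_t$ and $n=\pi L$. Logarithms are natural.

**Simulator Mismatch.** The real law $P$ and the simulator $S$ share the mechanism and differ in the law of $N$. Their mismatch is
$$D=D_{\mathrm{KL}}(P_X\Vert S_X).$$
A sequence of simulators, one for each $L$, is *universal* if $D=o(L)$ for every stationary real normal process. Such sequences exist (Ryabko, 1988).

**Direct Detection.** Minimizing a strictly proper loss on simulated tasks yields $s_t=S(Y_t=1\mid X)$. The ideal score is $p_t=P(Y_t=1\mid X)$. The excess Brier risk per expected anomaly is
$$\mathrm{Reg}=\frac1n\sum_{t=1}^L\mathbb E_P(s_t-p_t)^2 .$$
Let $P_t$ and $S_t$ be the conditional laws of $X_t$ given all other observations $X_{-t}$. Since $(Y_t,R_t)$ is independent of $X_{-t}$,
$$p_t=\frac{\pi r(X_t)}{P_t(X_t)},\qquad s_t=\frac{\pi r(X_t)}{S_t(X_t)}.\tag{1}$$
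We also measure the leave-one-out error
$$\mathsf H=\frac1L\sum_t\mathbb E_P\sum_x\Big(\sqrt{P_t(x)}-\sqrt{S_t(x)}\Big)^2.$$

**Competence Routing.** The window at $t$ is $X_{[t]}=(X_{t-w},\dots,X_{t+w})$, padded with blanks at the boundary. Let $Z=E(X)$ be any representation that determines the histogram of windows. Examples are the histogram itself and $Z=X$.

A *specialist* scores time $t$ by $f(X_{[t]})$, where the function $f$ may depend on $Z$. This allows unsupervised fitting, score normalization and fusion. Its competence is its average precision,
$$\mathrm{AP}=\frac1M\sum_{t:Y_t=1}\frac{\#\{u:Y_u=1,\ f(X_{[u]})\ge f(X_{[t]})\}}{\#\{u:f(X_{[u]})\ge f(X_{[t]})\}},$$
with $\mathrm{AP}=0$ if $M=0$. For a finite pool with competences $c_j$, the least-squares router predicts $\mu_j(Z)=\mathbb E_S[c_j\mid Z]$ and selects the largest predictions.

Let $\mathcal F$ be the set of alarm rules $\mathbf 1\{f\ge\tau\}$, with $\tau$ a value of $f$, that the pool can produce. For $K$ unfitted specialists, $|\mathcal F|\le K(|\mathcal A|+1)^{2w+1}$. For any pool, $\log_2|\mathcal F|\le(|\mathcal A|+1)^{2w+1}$.

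## 4 Theoretical Analysis

### 4.1 Direct Detection

**Theorem 1 (Square-Root Law).** Let $\gamma\in(0,1]$. For every mechanism and all $P,S$ with $D+2\le\gamma\sqrt n$,
$$\mathsf H+\tfrac14\mathrm{Reg}\le\gamma\Big(14+4\sqrt{\log(1/\gamma)}\Big).$$

The proof correlates the log-likelihood ratio with the anomaly count. Scoring errors force this correlation to be of order $n$. The count fluctuates only by $\sqrt n$, so the log-likelihood ratio must be of order $\sqrt n$.

**Theorem 2 (Matching Lower Bound).**

(a) For every mechanism there is a constant $C$ with the following property. For each $\gamma\in(0,1]$ and all large $L$, some $P,S$ satisfy
$$D+2\le\gamma\sqrt n,\qquad \mathrm{Reg}\ge\frac{\gamma\sqrt{\log(e/\gamma)}}{C}.$$

(b) If $r$ vanishes on some letter, $C$ can be taken absolute, the real normal process i.i.d., and the simulators universal.

In (a), the simulator misses long-range structure that is present. In (b), it becomes confident about long-range structure that is absent.

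Theorem 1 also applies to denoising through other channels.

**Corollary 1 (Mismatched Denoising).** Fix a discrete memoryless channel with linearly independent rows and an output letter that every input can produce. For any two sequences of input laws whose output laws satisfy $D=o(\sqrt L)$, the mismatched Bayes denoiser has vanishing excess per-symbol loss, for every bounded loss.

### 4.2 Competence Routing

**Theorem 3 (Linear Law).** Suppose
$$\varepsilon:=\sqrt{\frac{(w+1)\,(D+\log(2|\mathcal F|))}{n}}\le1 .$$
Then, for every mechanism and all $P,S$,
$$\mathbb E_P\max_j|c_j-\mu_j(Z)|\le\varepsilon\big(66+24\log(1/\varepsilon)\big).\tag{2}$$
Here $D$ may be replaced by the smaller quantity $D_{\mathrm{KL}}(P_Z\Vert S_Z)$. For fixed $w$ and $\mathcal F$, the order $\sqrt{D/n}$ cannot be improved, even as a bound on selection regret.

For every budget $k$, the router's Top-$k$ set therefore has expected mean competence within twice the bound (2) of the hindsight-best set. If the fusions of all $k$-subsets are included in the pool, the same holds for fused detection. With a universal simulator and fixed $w$, these regrets vanish on every stationary normal process.

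The theorem also replaces an assumption of Lan et al. (2026) in this model. Their coverage condition $P_Z\le\rho S_Z$ gives $D_{\mathrm{KL}}(P_Z\Vert S_Z)\le\log\rho$. Equation (2) then yields competence stability in expectation and bounds the representation gap.

### 4.3 Separation

**Theorem 4 (Routing Beats Scoring).** Let $\theta\in(0,1)$ and $\zeta>0$. There are a mechanism on three letters, an i.i.d. real normal process, and universal simulators with $D=O(\sqrt n)$ such that
$$\limsup_{L\to\infty}\mathbb E_P\,\mathrm{AP}(\text{scores }s_t)\le\theta^2+\zeta,\qquad
\liminf_{L\to\infty}\mathbb E_P\,\mathrm{AP}(\text{routed specialist})\ge\theta-\zeta .$$
The pool consists of the three detectors that each flag one letter.

One simulator thus evaluates every specialist correctly, while its own scores are worse than those of the specialist it recommends by a factor that can be made arbitrarily large.

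## 5 Conclusion

With a shared replacement mechanism, simulation-trained scoring tolerates mismatch $o(\sqrt n)$, and routing among window detectors tolerates $o(n)$. Neither range can be enlarged in the worst case. Between the two thresholds, a generalist can be a reliable judge of specialists and an unreliable detector. Dependent labels and value-dependent anomaly mechanisms remain to be treated.

## A Theoretical Supplement

### A.1 Standard Estimates

*Exponential moments.* If $U\in[0,1]$ has mean at most $\pi$, then
$$\log\mathbb Ee^{\lambda(U-\mathbb EU)}\le\pi\lambda^2\qquad(|\lambda|\le1).\tag{3}$$
This follows from $e^{\lambda u}\le1+u(e^\lambda-1)$ and $e^\lambda-1-\lambda\le\lambda^2$.

*Change of measure.* Let $Q$ be the law obtained by drawing $Z$ from $P$ and then a whole task from $S(\cdot\mid Z)$. Then $D_{\mathrm{KL}}(Q\Vert S)=D_{\mathrm{KL}}(P_Z\Vert S_Z)\le D$. For every statistic $\Xi$, the Donsker–Varadhan inequality gives
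$$\mathbb E_Q\,\Xi\le D_{\mathrm{KL}}(P_Z\Vert S_Z)+\log\mathbb E_Se^{\Xi}.\tag{4}$$

*Gaussian tails.* For standard normal $G$, put $T(z)=\Pr(G>z)$ and $I(z)=\mathbb E(G-z)_+$. Fix $B>0$, and define $z$ by $B\,I(z)=\gamma$. Then
$$T(z)\ge\gamma\sqrt{\log(e/\gamma)}\,/\,C_B\qquad(0<\gamma\le1).\tag{5}$$
Indeed, the ratio of $T(z)$ to $\gamma\sqrt{\log(e/\gamma)}$ is continuous and positive. It has a positive limit as $\gamma\to0$, because $T(z)/I(z)\sim z$ and $\log(1/I(z))\sim z^2/2$.

### A.2 Proof of Theorem 1 and Corollary 1

Expectations are under $P$ unless marked. Put $\sigma=\sqrt n\ge2$ and $\Lambda(X)=\log(P_X(X)/S_X(X))$. Since $\mathbb E\Lambda_-\le\mathbb Ee^{-\Lambda}\le1$,
$$\mathbb E|\Lambda|\le D+2\le\gamma\sigma.$$

*A bounded version of the centered count.* Let $A=1+2\sqrt{\log(1/\gamma)}$. Define $g(k)=1$ for $|k-n|\le A\sigma$ and $g(k)=0$ for $|k-n|\ge(A+1)\sigma$, interpolating linearly. With $M_t=M-Y_t$, set
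$$\psi=\sum_t(\pi-Y_t)g(M_t)=(n-M)g(M)+(1-\pi)M\big(g(M)-g(M-1)\big).$$
The first term is at most $(A+1)\sigma$ in absolute value. The second vanishes unless $M\le n+(A+1)\sigma+1$, and $g$ is $1/\sigma$-Lipschitz. It is therefore at most $\sigma+A+2\le(A+2)\sigma$ in absolute value. Hence
$$\mathbb E[\Lambda\psi]\le(2A+3)\gamma n.\tag{6}$$
The variable $M_t$ has mean $n-\pi$. Chernoff's bound with (3) and $\lambda=\sqrt{\log(1/\gamma)}/\sigma\le1$ gives
$$\mathbb E[1-g(M_t)]\le2\gamma.\tag{7}$$

*One coordinate at a time.* Let $X^{(t)}$ be $X$ with coordinate $t$ set to $R_t$. It lies in the support of $P_X$. Averaging over $Y_t$, with all other variables fixed, gives
$$\mathbb E[(\pi-Y_t)g(M_t)\Lambda(X)]=\pi\,\mathbb E\big[g(M_t)\big(\Lambda(X)-\Lambda(X^{(t)})\big)\big].$$
Define
$$\alpha_t=\sqrt{S_t(X_t)/P_t(X_t)},\qquad\beta_t=\sqrt{P_t(R_t)/S_t(R_t)}.$$
The likelihood ratio of $X_{-t}$ cancels in the difference, so
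$$\Lambda(X)-\Lambda(X^{(t)})=-2\log\alpha_t-2\log\beta_t\ge4-2\alpha_t-2\beta_t.$$
The right side is at most $4$, and $0\le g\le1$. By (7),
$$\mathbb E[\Lambda\psi]\ge\pi\sum_t\big(4-2\mathbb E\alpha_t-2\mathbb E\beta_t-8\gamma\big).\tag{8}$$

*Identifying the two errors.* Conditioning on $X_{-t}$ shows that $\sum_t(2-2\mathbb E\alpha_t)=L\mathsf H$. Since $R_t$ is independent of $X_{-t}$, equation (1) gives $\pi\mathbb E\beta_t=\mathbb E\sqrt{p_ts_t}$. As $\mathbb Ep_t=\pi$,
$$\pi(2-2\mathbb E\beta_t)=\mathbb E(\sqrt{p_t}-\sqrt{s_t})^2-(\mathbb Es_t-\pi).$$
Apply (3) and (4) with $Z=X$ and $\Xi=(M-n)/\sigma$ to obtain
$$\sum_t\mathbb Es_t-n=\mathbb E_Q(M-n)\le\sigma(D+1)\le\gamma n.$$
Also $(s_t-p_t)^2\le4(\sqrt{s_t}-\sqrt{p_t})^2$. Substituting into (8) yields
$$\mathbb E[\Lambda\psi]\ge n\big(\mathsf H+\tfrac14\mathrm{Reg}-9\gamma\big).$$
Together with (6), this gives the bound $(2A+12)\gamma$, as claimed. $\square$

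*Proof of Corollary 1.* Let $x$ be the common output letter. For some $\pi\in(0,1/3]$, the channel is $W=(1-\pi)W'+\pi\delta_x$, where $W'$ is a channel. Take $N$ to be the output of $W'$. Theorem 1 gives $\mathsf H\to0$, so the average of $\mathbb E\|P_t-S_t\|_1$ tends to zero.

The laws $P_t,S_t$ are the images under $W$ of the two conditional laws of the input given $X_{-t}$. Linear independence makes these input laws close in the same sense. The excess loss at $t$ is at most the range of the loss times their expected $\ell_1$ distance. $\square$

### A.3 Proof of Theorem 2(a)

*Construction.* Choose letters $x\ne a$ with $r(x)>0$. Under $S$, let $N$ be i.i.d. uniform on $\{a,x\}$. Write $W(X\mid N)$ for the conditional law of the observation, and put $\iota=\log(W(X\mid N)/S_X(X))$.

Under $S$, $\iota$ is a sum of bounded i.i.d. terms with mean $i_0>0$ and variance $v_0$. We have $v_0>0$ because the pairs $(N_t,X_t)=(x,x)$ and $(a,x)$ give different values. Put $\sigma=\sqrt{Lv_0}$ and $\Gamma=\lceil e^{Li_0+z\sigma}\rceil$. Draw $\Gamma$ words independently from $S_N$, and let $P_N$ be uniform on this list.

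*Mismatch.* Average over the list. The true word and $X$ then have joint law $S$. Given them, each other word $N'$ satisfies $\mathbb E[W(X\mid N')]=S_X(X)$. Jensen's inequality and the central limit theorem give
$$\mathbb ED\le\mathbb E\log(1+e^\iota/\Gamma)\le\log2+\mathbb E(\iota-\log\Gamma)_+=(I(z)+o(1))\sigma.$$
So at least half of the lists have $D\le3I(z)\sigma$ when $L$ is large.

*Regret.* Consider the event $\iota\ge\log(\Gamma L)$. Its probability given the list is an average of $\Gamma$ i.i.d. variables in $[0,1]$, and converges in probability to $T(z)$. On this event, the real posterior mass away from the true word has conditional expectation at most $\Gamma e^{-\iota}\le1/L$. Also, with probability $1-o(1)$, at least $nr(x)/3$ times have $(N_t,X_t)=(a,x)$.

By Markov's inequality, some list has $D\le3I(z)\sigma$ and, with probability $T(z)-o(1)$, has $p_t\ge1-L^{-1/2}$ at all those times. At the same times,
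$$s_t=\frac{\pi r(x)}{(1-\pi)/2+\pi r(x)}\le\frac12.$$
Thus $\mathrm{Reg}\ge r(x)T(z)/13$ for large $L$. Apply (5) with $B=6\sqrt{v_0/\pi}$. $\square$

### A.4 Overconfident Simulators and Proof of Theorem 2(b)

Assume $r(a)=0$. Fix a law $m$ with $m(a)=0$ and a number $\kappa\in(0,1)$ such that $\kappa m\ge\pi r$ coordinatewise. Given a set $H\subseteq[L]$, draw the $N_t$ independently, from
$$\frac{m-\pi r}{1-\pi}\ \text{ if }t\notin H,\qquad\frac{(1-\kappa)\delta_a+\kappa m-\pi r}{1-\pi}\ \text{ if }t\in H.$$
Then $X_t$ has law $m$ outside $H$ and law $(1-\kappa)\delta_a+\kappa m$ inside $H$.

Let $V=\{t:X_t=a\}$ and $v=|V|$. Given $V$, the remaining observations are i.i.d. from $m$ and independent of $H$. The likelihood of $V$ is
$$\mathbf 1\{V\subseteq H\}(1-\kappa)^v\kappa^{|H|-v}.$$
If a prior on $H$ gives posterior probability $\xi$ to $t\in H$, where $t\notin V$, then the posterior probability of $Y_t=1$ is
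$$\varphi(X_t)\big(\kappa+(1-\kappa)\xi\big),\qquad\varphi(x):=\frac{\pi r(x)}{\kappa m(x)}\le1.\tag{9}$$

Under the real law, each time belongs to $H$ independently with probability $\eta$, so $N$ is i.i.d. Put $q=P(X_t\ne a)=1-\eta+\eta\kappa$. The real value of $\xi$ is $\theta=\eta\kappa/q$, and $\eta$ can be chosen to give any $\theta\in(0,1)$. Let $\sigma^2=Lq(1-q)$, the variance of $v$.

**Lemma 1 (Overconfident Simulators).** Fix $\epsilon\in(0,1/2)$ and $z\in\mathbb R$. There are universal simulators with
$$D\le\big(9\epsilon^{-2}\log(2/\theta)\,I(z)+o(1)\big)\sigma$$
and the following property. On an $X$-measurable event of real probability at least $(1-\epsilon)T(z)-o(1)$, a set $H^*\supseteq V$, determined by $V$, satisfies $|H^*\setminus V|=(\theta+o(1))(L-v)$ and
$$\big|s_t-\varphi(X_t)\big(\kappa+(1-\kappa)\mathbf 1\{t\in H^*\}\big)\big|\le2\epsilon\qquad\text{for all }t\notin V.\tag{10}$$

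*Construction.* Put $h=\lfloor\eta L\rfloor$, $\bar v=(1-q)L$ and $v_0=\lfloor\bar v+z\sigma\rfloor$. Call $v$ *typical* if $|v-\bar v|\le\sqrt L\log L$. This fails with probability $O(L^{-2})$.

A uniform $h$-set contains a fixed $v$-set with probability $u_v=\binom hv/\binom Lv$. Uniformly over typical $v$,
$$\frac{u_{v+1}}{u_v}=\frac{h-v}{L-v}\to\theta.\tag{11}$$
Let $J=\lceil1/u_{v_0}\rceil$ and $\beta=1+9/\epsilon^2$. Draw independent uniform $h$-sets $H_j$ for $j\ge J$, and give them probabilities $\omega_j\propto j^{-\beta}$. Since $\sum_{j\ge J}j^{-\beta}\le2J^{1-\beta}$, we have $\omega_j\ge j^{-\beta}J^{\beta-1}/2$.

Let $S^\circ$ be the simulator with this prior on $H$. Take any universal simulator $U$, and set
$$S=(1-\delta)S^\circ+\tfrac\delta2(P+U),\qquad\delta=e^{-L^{2/3}}.$$
Then $S$ is universal, whatever the list.

*Likelihood of real series.* Fix $V$ of typical size. Call $j$ a *match* if $V\subseteq H_j$, and let $\Omega$ be the total weight of the matches. We have $P(V)\le1/\binom Lv$. Therefore
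$$\frac{S^\circ_X(X)}{P_X(X)}\ge\frac{\Omega}{u_v}\binom hv(1-\kappa)^v\kappa^{h-v}\ge\frac\Omega{u_v}e^{-O(\log^2L)}.$$
The last step uses the standard lower bound $(h+1)^{-1}\exp(-h\,\mathrm{kl}(v/h\Vert1-\kappa))$ on the binomial probability.

Let $K_v=\lceil L\max(J,1/u_v)\rceil$. With probability at least $1-e^{-L/8}$, the first $K_v$ sets include at least $K_vu_v/2$ matches. Their indices are at most $2K_v$, so
$$\Omega/u_v\ge2^{-\beta-2}(J/K_v)^{\beta-1}.$$
By (11), $K_v/J\le2L(2/\theta)^{(v-v_0)_+}$ for large $L$. Hence
$$\log\frac{P_X(X)}{S^\circ_X(X)}\le(\beta-1)\log(2/\theta)\,(v-v_0)_++O(\log^2L).\tag{12}$$
Call $X$ *regular* if $v$ is typical and (12) holds. Averaged over the list, $X$ is irregular with probability $O(L^{-2})$.

*Dominance of the first match.* Suppose $v\ge v_0$ is typical. Let $j^*$ be the first match, and put $H^*=H_{j^*}$. Given $j^*$, the total weight of the later matches divided by $\omega_{j^*}$ has expectation at most
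$$u_v(j^*)^\beta\int_{j^*}^\infty y^{-\beta}\,dy=\frac{u_vj^*}{\beta-1}.$$
Moreover $\mathbb E[u_vj^*]\le u_vJ+1\le3$. The ratio therefore exceeds $\epsilon$ with probability at most $\epsilon/3$.

*Choice of the list.* Two applications of Markov's inequality give a single list with both of the following properties:

- $X$ is irregular with probability $O(L^{-2})$.
- The event that $v\ge v_0$ is typical and the ratio exceeds $\epsilon$ has probability at most $\epsilon P(v\ge v_0)$.

For every $X$ we have $\log(P_X/S_X)\le L^{2/3}+\log2$. Combining this with (12) and $\mathbb E(v-v_0)_+=(I(z)+o(1))\sigma$ proves the bound on $D$.

For regular $X$, (12) gives $S^\circ_X\ge e^{-O(\sqrt L\log L)}P_X$. With real probability at least $1-1/L$, we also have $U_X\le LP_X$. When both hold, the component $\frac\delta2(P+U)$ has posterior weight $o(1)$.

Under $S^\circ$, all matches have equal likelihood. So $H^*$ has posterior probability at least $1-\epsilon$ whenever the ratio is at most $\epsilon$. Now (9) gives (10), (11) gives the size of $H^*\setminus V$, and $P(v\ge v_0)\to T(z)$. $\square$

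*Proof of Theorem 2(b).* Take $m=r$, $\kappa=\pi$, $\theta=1/2$ and $\epsilon=1/12$. Then $\varphi=1$, $q=2\pi/(1+\pi)$ and $\sigma^2\le2n$. Thus $D+2\le B\,I(z)\sqrt n$ for an absolute constant $B$ and all large $L$.

With probability $1-o(1)$, at least $n$ times lie outside $V$. On the event of Lemma 1, each such time has
$$|s_t-p_t|\ge\frac{1-\pi}2-2\epsilon\ge\frac16.$$
Hence $\mathrm{Reg}\ge T(z)/40$ for large $L$, and (5) completes the proof. $\square$

### A.5 Proof of Theorem 3

*Estimating true alarms without labels.* For $F\in\mathcal F$, define
$$a_F=\sum_tY_tF(X_{[t]}),\qquad\hat a_F=\pi\sum_t\sum_xr(x)F\big(X_{[t]}\text{ with its center set to }x\big).$$
Both $\hat a_F$ and the alarm count $\sum_tF(X_{[t]})$ are functions of $Z$.

Split the times into residue classes modulo $w+1$. Condition on $N$ and on the noise outside one class. The terms of $a_F$ in that class are then independent and lie in $[0,1]$. Their means are the corresponding terms of $\hat a_F$, each at most $\pi$. By (3) and Hölder's inequality across the classes (Janson, 2004), under either $P$ or $S$,
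$$\log\mathbb Ee^{\lambda(a_F-\hat a_F)}\le n(w+1)\lambda^2\qquad(|\lambda|\le1/(w+1)).$$
Take $\lambda=\varepsilon/(w+1)$ and sum over rules and signs. Jensen's inequality under $P$, and (4) under $Q$, give
$$\mathbb E\max_F|a_F-\hat a_F|\le2n\varepsilon$$
in both cases.

Now draw a real task, and draw a second, primed task from $S(\cdot\mid Z)$. The two tasks share their specialists, alarm counts and estimates $\hat a_F$. Thus $\Delta=\max_F|a_F-a'_F|$ satisfies $\mathbb E\Delta\le4n\varepsilon$. The constant rule belongs to $\mathcal F$, so $|M-M'|\le\Delta$.

*Stability of average precision.* Let $\phi(y)=y(8+3\log(1/y))$, which is increasing and concave on $[0,1]$. We claim that, if $0<\Delta\le M$,
$$|c_j-c'_j|\le\phi(\Delta/M)\qquad\text{for every }j.\tag{13}$$

Let $n_1<n_2<\cdots$ be the sizes of the specialist's superlevel sets, and let $a_i,a'_i$ be their anomaly counts, with $a_0=a_0'=0$. Then
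$$Mc_j=\sum_i(a_i-a_{i-1})\frac{a_i}{n_i}.$$
Replacing $n_i$ by $\tilde n_i=\max(n_i,\Delta)$ lowers this sum by at most $\Delta$. Call the result $\Sigma$, and define $\Sigma'$ likewise.

Since $\tilde n_i\ge\max(a_i,\Delta)$,
$$\sum_i\frac{a_i-a_{i-1}}{\tilde n_i}\le\int_0^{2M}\frac{dy}{\max(y,\Delta)}=1+\log\frac{2M}\Delta=:\ell.$$
The same bound holds for the primed counts, because $M'\le2M$. With $d_i=a_i-a'_i$,
$$\Sigma-\Sigma'=\sum_i(a_i-a_{i-1})\frac{d_i}{\tilde n_i}+\sum_i(d_i-d_{i-1})\frac{a'_i}{\tilde n_i}.$$
The first sum is at most $\Delta\ell$ in absolute value. The sequence $a'_i/\tilde n_i$, extended by zero at both ends, has upward variation at most $\ell$, and hence total variation at most $2\ell$. Summation by parts bounds the second sum by $2\Delta\ell$. Using $|M-M'|\le\Delta$, we obtain $M|c_j-c'_j|\le2\Delta+3\Delta\ell$, which implies (13).

*Averaging.* When $M\ge n/2$, it follows that $\max_j|c_j-c'_j|\le\phi(\min\{1,2\Delta/n\})$. Also $P(M<n/2)\le e^{-n/8}\le2\varepsilon$, since $\varepsilon\ge\sqrt{(\log2)/n}$. By concavity,
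$$\mathbb E\max_j|c_j-c'_j|\le8\phi(\varepsilon)+2\varepsilon.$$
Finally, $\mu_j(Z)$ is the conditional mean of $c'_j$ given the real task. This proves (2).

*Sharpness.* Use the alphabet $\{0,1,2\}$ with $r$ uniform on $\{1,2\}$. Let the real normal process be i.i.d., giving letters $1$ and $2$ probabilities $\pi(1+b)$ and $\pi(1-b)$, where $0<b\le1/2$. Let the simulator swap these probabilities. If $m_1>m_2$ are the real observation probabilities, then
$$D=L(m_1-m_2)\log(m_1/m_2)=\Theta(b^2n).$$

Let specialist $j\in\{1,2\}$ flag letter $j$, and take $Z=X$. As $L\to\infty$, its real recall tends to $1/2$ and its precision to $\pi/(2m_j)$. Specialist 2 is therefore better by $\Theta(b)$. The simulator swaps the two posterior anomaly probabilities, and letter $1$ is the more frequent in the data. It thus predicts higher precision and higher recall for specialist 1, and selects it. The regret is $\Theta(b)=\Theta(\sqrt{D/n})$. $\square$

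### A.6 Proof of Theorem 4

*Parameters.* Take $b\le\min\{1/4,\theta,\zeta/8\}$ and the alphabet $\{a,1,2\}$. On the letters $(1,2)$, set $r=(1-b,b)$ and $m=(b,1-b)$. Let $\pi=b^4$ and $\kappa=\pi(1-b)/b\le b^3$. Then $\kappa m\ge\pi r$, and
$$\varphi(1)=1,\qquad\varphi(2)=\frac{b^2}{(1-b)^2}\in[b^2,2b^2].$$
Apply Lemma 1 with the given $\theta$, with $\epsilon=b^3/4$, and with $z$ such that $T(z)\ge1-b$. The resulting simulators are universal and have $D=O(\sqrt n)$.

*Routing.* By (9), an observed letter $1$ is anomalous with real probability $\theta'=\kappa+(1-\kappa)\theta\in[\theta,\theta+b^3]$. The specialist that flags this letter has limiting precision $\theta'$ and recall $1-b$. Its limiting average precision is therefore at least $\theta-b$. Theorem 3 with $w=0$ shows that the router loses only $o(1)$ more.

*Direct scores.* Work on the event of Lemma 1, which has probability at least $1-2b-o(1)$. Let $G_x=\{t\in H^*:X_t=x\}$ for $x\in\{1,2\}$. By (10):

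- scores on $G_1$ are at least $1-2\epsilon$;
- scores on $G_2$ are within $2\epsilon$ of $\varphi(2)$;
- all other scores are at most $\kappa+2\epsilon$, including the zero scores on $V$.

These three ranges are disjoint. The detector ranks $G_1$ first, then $G_2$, then the remaining times.

The set $H^*$ depends only on $V$, and $\pi(1-b)=qb\theta'$. The law of large numbers gives, with probability $1-o(1)$ on this event,
$$\frac{|G_1|}{qL}\to\theta b,\qquad\frac{|G_2|}{qL}\to\theta(1-b),\qquad\frac M{qL}\to\frac{b\theta'}{1-b}.$$
Given $X$, the real labels are independent, and those on $G_1$ have mean $\theta'$. Hoeffding's inequality and a union bound show that every superlevel set inside $G_1$ of size at least $L^{2/3}$ has precision $\theta'+o(1)$.

We now split the anomalies into three groups.

- Those in $G_1$ form a fraction at most $\theta+o(1)$ of all anomalies. They contribute at most $\theta\theta'+o(1)$ to average precision.
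- Those showing letter $2$ form a fraction $b+o(1)$, and contribute at most that much.
- All others are ranked after $G_2$, so their precision is at most $M/|G_2|\le4b+o(1)$.

Adding the probability of the complementary event gives $\mathbb E_P\mathrm{AP}\le\theta^2+8b+o(1)$. $\square$

### A.7 Scope of the Guarantees

The results concern population-optimal predictors. Training error is additional. For example, if $P_Z\le\rho S_Z$ and a trained router has excess simulated squared error $\mathcal E$, then $\sqrt{\rho\mathcal E}$ is added to (2).

Some knowledge of the mechanism is necessary. If $N$ is i.i.d. from $r$, the law of $X$ is the same for every anomaly rate.

Theorems 2(b) and 4 use a letter that anomalies never take. For $r$ of full support, the real laws in Theorem 2(a) are non-stationary, and no lower bound is claimed for a fixed stationary process.

Competence is measured by average precision, without the temporal buffers of VUS-PR. The hard simulators are worst-case constructions. They show that the advantage of routing can occur, but not that this is its cause on existing benchmarks.
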